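# Near-global selection of the regularization function in a discrete weighted total variation model: A polynomial algorithm and its limits

Claude

*Autonomous unpublished manuscript*

*Key words.* Image restoration, spatially distributed regularization weight, bilevel optimization, variance corridor, global optimization, submodularity, unbiased risk estimation.

**Abstract.** Selecting a spatially distributed total variation weight by bilevel optimization, as proposed by Hintermüller, Rautenberg, Wu and Langer, is a nonsmooth and nonconvex problem, and existing methods aim at stationary points. We show that on an $n\times n$ pixel grid its *global* minimum can be reached in polynomial time up to an additive error $C(h^2/\lambda)^{1/3}$. Here $h=1/n$, and $\lambda\in(0,1]$ multiplies the $H^1$-penalty on the weight, measured in pixel units. The result holds for the unsmoothed anisotropic total variation, a banded and uniformly invertible forward operator, and any local Lipschitz upper-level objective, including the variance corridor. The exponent is optimal for this class: for the supervised squared error and $\lambda=1$, reaching the accuracy $h^{2/3+\varepsilon}$ is NP-hard. Finally, for Gaussian white noise of known variance and every clean image, a variant that never sees this image attains, with high probability, the global optimum of the supervised problem up to $C(h^2\log^2n/\lambda)^{1/3}$.

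## 1. Introduction

In [11, 12] an image $u$ and a regularization weight $a$ are recovered together from data $f$ by solving a bilevel problem. On a pixel grid, and before any smoothing, it reads

$$
(\mathbb P)\qquad \text{minimize}\quad J(a):=h^2\sum_{x\in\Omega}\varphi_x(u(a))+\frac\lambda2|a|_{H^1}^2\quad\text{over } a\in\mathcal A_{\rm ad}:=[\underline a,\overline a]^\Omega ,
$$

where $u(a)$ is the solution of

$$
(\mathrm P(a))\qquad \text{minimize}\quad \frac12\|Ku-f\|^2+\sum_{x\in\Omega}a(x)|\nabla u(x)|_1\quad\text{over } u\in\mathbb R^\Omega .
$$

Here $\Omega=\{\frac12,\dots,n-\frac12\}^2$ is the set of pixel centers in $\Sigma=[0,n]^2$, $h=1/n$, $0\le\underline a<\overline a$ and $0\le\lambda\le1$. The operator $\nabla$ consists of the unscaled forward differences, set to zero when they would leave $\Omega$. We write $\operatorname{div}=-\nabla^\top$ and $\Delta=\operatorname{div}\nabla$; inside integrals these symbols denote the usual derivatives. Further, $\|\cdot\|$ is the unnormalized Euclidean norm or the associated operator norm, and $|a|_{H^1}^2=h^2\|a\|^2+\|\nabla a\|^2$ is the discrete $H^1$-norm on the unit square. Distances between points are taken in the maximum norm.

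We make two assumptions, with constants $r\in\mathbb N$ and $M,L\ge1$.

**(A1)** $K$ is a square matrix with $\|K\|,\|K^{-1}\|\le M$ and $K_{xy}=0$ for $|x-y|_\infty>r$.

**(A2)** For all $x\in\Omega$ and $a,a'\in[0,\overline a]^\Omega$,
$$|\varphi_x(u(a))-\varphi_x(u(a'))|\le L\max_{|y-x|_\infty\le r}|u(a)(y)-u(a')(y)|.$$

Unless stated otherwise, $C$ denotes constants that depend only on $r,M,L,\overline a$. Statements on running time refer to rational data and to functions $\varphi_x$ that can be evaluated in polynomial time.

Assumption (A1) covers denoising and deblurring with a fixed, stably invertible kernel. It does not cover Fourier or wavelet inpainting. The main examples for (A2) are the variance corridor of [11, 12], with a fixed averaging filter $w$, and the supervised squared error:

$$
\varphi_x(u)=\tfrac12\operatorname{dist}\big((w*|Ku-f|^2)(x),[\underline\sigma^2,\overline\sigma^2]\big)^2,\tag{1.1}
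$$
$$
\varphi_x(u)=(u(x)-u_{\rm true}(x))^2.\tag{1.2}
$$

By Lemma 2.1 below, (1.1) satisfies (A2) with $L$ independent of $n$ and $f$, and (1.2) does so with $L\le C+2\|K^{-1}f-u_{\rm true}\|_\infty$.

The projected gradient method of [12] is designed to find a stationary point of a smoothed version of $(\mathbb P)$, with a behavior that does not deteriorate as the resolution grows. This leaves open how close to the *optimal* weight one can get, and whether a criterion without ground truth can match the supervised one. We prove the following.

- Under (A1), (A2) and for $\lambda>0$, a weight $\hat a$ with
$$J(\hat a)\le\min_{\mathcal A_{\rm ad}}J+C(h^2/\lambda)^{1/3}\tag{1.3}$$
can be computed in polynomial time (Theorem 3.2). For fixed $\lambda$, the gap to the global minimum thus vanishes like $h^{2/3}$.
- For denoising with (1.2) and $\lambda=1$, it is NP-hard to reach a gap $h^{2/3+\varepsilon}$, for every $\varepsilon>0$ (Theorem 4.1).
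- For Gaussian white noise of known variance, (1.3) can be achieved for (1.2) without access to $u_{\rm true}$, with high probability and at the price of a factor $(\log n)^{2/3}$ (Theorem 5.2).

The exponent comes from a balance of two errors. On a square of $H\times H$ pixels, the reconstruction is determined by the nearby weight up to $O(1/H)$. Optimal weights are $H^2$-regular, so they are bilinear there up to $O(H^2/(\lambda n^2))$. Both errors agree for $H^3=\lambda n^2$. On exactly this scale the $H^1$-penalty dominates all interactions caused by the lower-level problem, and the quantized problem becomes submodular.

In the notation of [12] the weight is $\alpha=ha$, and the penalty parameter there is $\lambda/h^2$. Estimate (1.3) is informative when this parameter is large. This includes fixed $\lambda$, where the smoothness of $a$ on the unit square is controlled independently of the resolution. It does not include the very weak penalty used in the experiments of [12]. For arbitrary $\lambda\in[0,1]$ we obtain any fixed accuracy in polynomial time (Corollary 3.3).

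Section 2 contains the stability and regularity estimates. The algorithm is defined and analyzed in section 3. Section 4 proves the lower bound, and section 5 treats selection without ground truth.

We close this section with earlier work. Bilevel parameter learning was studied in [16], and for distributed weights in [6, 11, 12]. Optimality conditions and algorithms for nonsmooth lower-level problems appear in [8, 21]. As far as we know, no bound on the gap to the global minimum of $(\mathbb P)$ was available. For control of the obstacle problem, [1] gives a condition under which a stationary point is a global minimizer. Energies with a *pointwise* nonconvex term and a convex gradient penalty can be minimized globally [13, 17]; see [2] for the submodular viewpoint, which we adopt. In $(\mathbb P)$, however, the nonconvex term couples all values of $a$. Stein's risk estimate [20] has been used for tuning total variation parameters [9], and [4] derives variance bounds and oracle inequalities for finite families of estimators. An unsupervised bilevel criterion for weight maps is examined numerically in [18].

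## 2. Localized stability and regularity of optimal weights

The first result quantifies how a change of the weight affects the reconstruction in a given region.

**Lemma 2.1.** *Assume (A1). For $a,a'\in[0,\overline a]^\Omega$ and $\chi:\Omega\to[0,1]$,*

$$
\|u(a)-K^{-1}f\|_\infty\le C,\qquad \|\chi\,(u(a)-u(a'))\|\le C\big(\|\chi\,(a-a')\|+\|\nabla\chi\|\big),
$$

*where $C$ depends only on $r,M,\overline a$.*

*Proof.* With $B=K^\top K$, the optimality condition for $(\mathrm P(a))$ is

$$
B(u-K^{-1}f)=\operatorname{div}(a\mathbf s),\qquad \mathbf s(x)\in\partial|\cdot|_1(\nabla u(x)).\tag{2.1}
$$

As in [10], write $B^{-1}=M^{-2}\sum_{j\ge0}(I-M^{-2}B)^j$. The $j$-th power has norm at most $(1-M^{-4})^j$ and at most $(4jr+1)^2$ nonzero entries per row. Hence $B^{-1}$ has bounded absolute row sums. Since $\|\operatorname{div}(a\mathbf s)\|_\infty\le4\overline a$, the first estimate follows.

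Put $v=u(a)-u(a')$ and $\mathbf p=a\mathbf s-a'\mathbf s'$. Both are bounded by $C$, and $Bv=\operatorname{div}\mathbf p$. The function $\omega(x)=\max_{|y-x|_\infty\le2r}|\chi(y)-\chi(x)|$ satisfies $\|\omega\|\le C\|\nabla\chi\|$. Since $|B(\chi v)-\chi Bv|\le C\omega$ pointwise,

$$
M^{-2}\|\chi v\|^2\le(\chi v,B(\chi v))\le-(\nabla(\chi^2v),\mathbf p)+C\|\omega\|\|\chi v\|.
$$

For a forward neighbor $y$ of $x$, the corresponding component of $\nabla(\chi^2v)(x)$ is

$$\chi(x)^2(v(y)-v(x))+(\chi(y)^2-\chi(x)^2)v(y).$$

The second term is bounded by $2\omega(x)|\chi v|(y)+C\omega(x)^2$. For the first, monotonicity of the subdifferential gives $\mathbf p\cdot\nabla v\ge-|a-a'||\nabla v|_1$, and

$$\chi(x)|v(y)-v(x)|\le|\chi v|(x)+|\chi v|(y)+C\omega(x).$$

Summation yields $\|\chi v\|^2\le C(\|\chi(a-a')\|+\|\omega\|)(\|\chi v\|+\|\omega\|)$, which implies the second estimate. □

For a set $Q$ of pixels define

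$$
G_Q(a)=\sum_{x\in Q}\Big(\varphi_x(u(a))+\frac\lambda2a(x)^2\Big),\qquad G=G_\Omega,\qquad\Lambda=\lambda n^2,
$$

so that $n^2J(a)=G(a)+\frac\Lambda2\|\nabla a\|^2$. If $\chi=1$ on all pixels within distance $r$ of $Q$, then (A2), Lemma 2.1 and the Cauchy–Schwarz inequality give

$$
|G_Q(a)-G_Q(a')|\le C|Q|^{1/2}\big(\|\chi(a-a')\|+\|\nabla\chi\|\big).\tag{2.2}
$$

In particular,

$$
|G(a)-G(a')|\le Cn\|a-a'\|.\tag{2.3}
$$

Hence $J$ is continuous and $(\mathbb P)$ has a solution.

In [12, Theorems 2.1 and 3.1], $H^2$-regularity of the weights is derived for the smoothed problem. We need a discrete counterpart without smoothing. The argument follows an idea of Brézis and Stampacchia [5].

**Theorem 2.2.** *Assume (A1), (A2) and $\lambda>0$. Every local minimizer $a^*$ of $(\mathbb P)$ satisfies $\|\Delta a^*\|\le Cn/\Lambda$.*

*Proof.* For $0<t\le\frac14$, each value of $a_t=a^*+t\Delta a^*$ is a convex combination of values of $a^*$. Thus $a_t\in\mathcal A_{\rm ad}$. For small $t$, (2.3) gives

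$$
0\le n^2(J(a_t)-J(a^*))\le Cnt\|\Delta a^*\|-\Lambda t\|\Delta a^*\|^2+\tfrac12\Lambda t^2\|\nabla\Delta a^*\|^2.
$$

Divide by $t$ and let $t\downarrow0$. □

## 3. A global algorithm and its accuracy

**3.1. The coarse problem.** Let $\lambda>0$. If $\Lambda<(8r)^3$, every constant weight satisfies (1.3) by (2.3). We therefore assume $\Lambda\ge(8r)^3$ and put $m=\lceil n\Lambda^{-1/3}\rceil$ and $H=n/m$. Since $\Lambda\le n^2$, we have

$$
H^3\le\Lambda\le8H^3,\qquad H\ge4r.\tag{3.1}
$$

Divide $\Sigma$ into $m^2$ square cells of side $H$, with node set $Z$. Each pixel is assigned to one cell containing its center, and $Q$ denotes both a cell and its set of pixels.

Let $V_H$ be the space of continuous functions on $\Sigma$ that are bilinear on each cell. We identify them with their nodal values. For $b\in V_H$,

$$
\int_Q|\nabla b|^2=\frac16\sum_{\text{sides }zz'\text{ of }Q}(b(z)-b(z'))^2+\frac13\sum_{\text{diagonals }zz'\text{ of }Q}(b(z)-b(z'))^2.\tag{3.2}
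$$

It is essential below that *all six* pairs of vertices carry a positive coefficient.

Let $\Pi b(x)$ be the mean of $b$ over the unit square centered at $x\in\Omega$. Jensen's inequality gives $\|\Pi b\|^2\le\int_\Sigma b^2$ and $\|\nabla\Pi b\|^2\le\int_\Sigma|\nabla b|^2$.

Next we localize the objective. Let $Q^+$ be the set of pixels within distance $H/2$ of the cell $Q$, and let $b_Q$ be the bilinear polynomial that agrees with $b$ on $Q$. Define the trial weight

$$
a_Q[b](x)=\begin{cases}\min(\overline a,\max(\underline a,b_Q(x))),&x\in Q^+,\\0,&\text{otherwise},\end{cases}
\qquad\text{and}\qquad\Psi_Q(b)=G_Q(a_Q[b]).
$$

The function $\Psi_Q$ depends only on the four values of $b$ at the vertices of $Q$. If $b'$ arises from $b$ by changing one of them by $\delta>0$, then $\|a_Q[b]-a_Q[b']\|\le CH\delta$. Hence (2.2) with $\chi\equiv1$ gives

$$
|\Psi_Q(b)-\Psi_Q(b')|\le C_1H^2\delta.\tag{3.3}
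$$

Extend nodal values by even reflection across the sides of $\Sigma$. Let $\partial_i^2b(z)=b(z+He_i)-2b(z)+b(z-He_i)$, and set

$$d(b)^2=m^{-2}\sum_{z\in Z}\sum_{i=1,2}|\partial_i^2b(z)|^2.$$

**Lemma 3.1.** *Assume (A1) and (A2). If $b\in V_H$ takes values in $[\underline a,\overline a]$, then*
$$\Big|G(\Pi b)-\sum_Q\Psi_Q(b)\Big|\le Cn^2\big(H^{-1}+d(b)\big).$$

*Proof.* Let $d_Q$ be the largest $|\partial_i^2b(z)|$ over the nodes of $Q$ and of its at most eight neighboring cells. The function $b-b_Q$ vanishes at the vertices of $Q$, and $b_Q$ has vanishing second differences. Proceeding first horizontally and then vertically, we find $|b-b_Q|\le Cd_Q$ on these cells.

We have $\Pi b_Q=b_Q$ on $\Omega$ and $\Pi b\in\mathcal A_{\rm ad}$. It follows that $|\Pi b-a_Q[b]|\le Cd_Q$ on $Q^+$.

Now take $\chi=\min(1,(2-4\operatorname{dist}(\cdot,Q)/H)_+)$. It vanishes outside $Q^+$, equals one within distance $r$ of $Q$, and satisfies $\|\nabla\chi\|\le C$. By (2.2),

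$$|G_Q(\Pi b)-\Psi_Q(b)|\le CH(Hd_Q+1).$$

Sum over $Q$ and use $\sum_Qd_Q\le Cm^2d(b)$. □

For $\delta>0$ let $\mathcal L_\delta=(\underline a+\delta\mathbb N_0)\cap[\underline a,\overline a]$ be the set of labels. A function $S$ on $\mathcal L_\delta^Z$ is *submodular* if $S(\max(b,b'))+S(\min(b,b'))\le S(b)+S(b')$ for all $b,b'$. By [23], this is equivalent to

$$
S(b+\delta1_z+\delta1_{z'})-S(b+\delta1_z)-S(b+\delta1_{z'})+S(b)\le0\tag{3.4}
$$

for all nodes $z\ne z'$ and all $b$ for which the four arguments are admissible. Given an evaluation oracle, such a function can be minimized exactly in time polynomial in $|Z|$ and $|\mathcal L_\delta|$; see [19] and the reduction to ring families recalled in [2].

> **Algorithm 1** (Submodular selection of the weight).
>
> 1. If $\Lambda<(8r)^3$, return $\hat a\equiv\underline a$.
> 2. For each cell $Q$, tabulate $\Psi_Q$ for all vertex values in $\mathcal L_{1/H}$. Set $S_Q(b)=\Psi_Q(b)+\frac\Lambda2\int_Q|\nabla b|^2$.
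> 3. Find the smallest $\kappa\in\{1,2,4,\dots\}$ such that every $S_Q$ satisfies (3.4) for $\delta=\kappa/H$.
> 4. Compute a minimizer $\hat b$ of $S=\sum_QS_Q$ over $\mathcal L_\delta^Z$.
> 5. Return $\hat a=\Pi\hat b$.

Step 3 terminates at the latest when only one label is left.

**3.2. Error analysis.** In view of section 5, we allow the tables in step 2 to be replaced by approximations $\tilde\Psi_Q$ with

$$
|\tilde\Psi_Q(b)-\Psi_Q(b)-c_Q|\le C_2H,\tag{3.5}
$$

where the numbers $c_Q$ do not depend on $b$.

**Theorem 3.2.** *Assume (A1), (A2) and $0<\lambda\le1$. Algorithm 1 runs in polynomial time and returns $\hat a\in\mathcal A_{\rm ad}$ with*

$$J(\hat a)\le\min_{\mathcal A_{\rm ad}}J+C(h^2/\lambda)^{1/3}.$$

*The estimate remains true for tables satisfying (3.5), with $C$ depending also on $C_2$.*

*Proof.* The tables have $O(m^2H^4)=O(n^2H^2)$ entries. Each requires one lower-level problem. This is a convex quadratic program, so it can be solved exactly in polynomial time [15]. Steps 3 and 4 are polynomial as well.

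We prove the estimate under (3.5). The numbers $c_Q$ do not affect the output, so we may take $c_Q=0$. The table errors then add up to at most $C_2n^2/H$.

*Step 1: $\kappa\le C$.* Let $z\neq z'$ be vertices of $Q$. By (3.2), the Dirichlet term contributes at most $-\Lambda\delta^2/6$ to the left side of (3.4) for $S_Q$. Using (3.1), (3.3) and (3.5), we bound the whole left side by

$$
-\tfrac16\Lambda\delta^2+2C_1H^2\delta+4C_2H\le H\big(-\tfrac16\kappa^2+2C_1\kappa+4C_2\big).
$$

This is negative once $\kappa$ exceeds a constant. Thus $1/H\le\delta\le C/H$.

*Step 2: Regularity of $\hat b$.* Let $A$ be the stiffness matrix, so that $(b,Ab)=\int_\Sigma|\nabla b|^2$. By (3.2), it is a graph Laplacian with nonnegative edge weights and $A_{zz}\le8/3$.

If $(A\hat b)(z)>0$, some neighbor of $z$ carries a smaller label, so $\hat b-\delta1_z$ is admissible. Minimality of $\hat b$ gives

$$
0\le-\Lambda\delta\,(A\hat b)(z)+\tfrac43\Lambda\delta^2+4(C_1H^2\delta+2C_2H).
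$$

Hence $(A\hat b)(z)\le C/H$. The opposite sign is treated in the same way, so $|A\hat b|\le C/H$.

The reflected function $\hat b$ is periodic. Applying the periodic stiffness matrix to it gives $A\hat b$ multiplied by $1$, $2$ or $4$ at interior, side or corner nodes, respectively. Let $s_i\in[0,4]$ be the Fourier symbol of $-\partial_i^2$. The periodic stiffness matrix has the symbol

$$s_1(1-s_2/6)+s_2(1-s_1/6)\ge(s_1+s_2)/3.$$

Parseval's identity now yields $d(\hat b)\le C/H$. With Lemma 3.1 we obtain

$$
n^2J(\hat a)\le G(\Pi\hat b)+\frac\Lambda2\int_\Sigma|\nabla\hat b|^2\le S(\hat b)+Cn^2/H.\tag{3.6}
$$

*Step 3: A smooth extension of an optimal weight.* Let $a^*$ solve $(\mathbb P)$. By Theorem 2.2, $\|\Delta a^*\|\le Cn/H^3$.

Consider the functions $\cos(\omega_1x_1)\cos(\omega_2x_2)$ with $\omega\in\frac\pi n\{0,\dots,n-1\}^2$. After normalization they are orthonormal both in $L^2(\Sigma)$ and in $\mathbb R^\Omega$. On $\Omega$ they are eigenvectors of $-\Delta$, with eigenvalues $\mu_\omega=\sum_i4\sin^2(\omega_i/2)$, and

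$$\tfrac4{\pi^2}|\omega|^2\le\mu_\omega,\qquad0\le|\omega|^2-\mu_\omega\le|\omega|^4/12.$$

Moreover, $\Pi$ multiplies them by a factor $1+O(|\omega|^2)$.

Let $\tilde a:\mathbb R^2\to\mathbb R$ be the linear combination of these functions that equals $a^*$ on $\Omega$. It is even across the sides of $\Sigma$. Comparing coefficients gives

$$
\|\nabla^2\tilde a\|_{L^2(\Sigma)}+\|\Pi\tilde a-a^*\|\le\frac{Cn}{H^3},\qquad\int_\Sigma|\nabla\tilde a|^2\le\|\nabla a^*\|^2+\frac{Cn^2}{H^6}.\tag{3.7}
$$

*Step 4: A competitor.* We use the standard estimates for the bilinear interpolant $Ig$ on a square $T$ of side $\ell$, see [7]:

$$
\ell\|g-Ig\|_{L^\infty(T)}+\|g-Ig\|_{L^2(T)}+\ell\|\nabla(g-Ig)\|_{L^2(T)}\le C\ell^2\|\nabla^2g\|_{L^2(T)}.\tag{3.8}
$$

Each node $z$ lies in a unit square $T_z$ with corners in $(\mathbb Z+\frac12)^2$. At these corners $\tilde a$ takes values in $[\underline a,\overline a]$. By (3.8) there is therefore a label $b^*(z)\in\mathcal L_\delta$ with

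$$|b^*(z)-\tilde a(z)|\le\delta+C\|\nabla^2\tilde a\|_{L^2(T_z)}.$$

The squares $T_z$ are disjoint, so

$$
\sum_{z\in Z}|b^*(z)-\tilde a(z)|^2\le Cn^2/H^4.\tag{3.9}
$$

Let $e=b^*-\tilde a$. From (3.7), (3.9) and (3.8) on the cells we get

$$\|e\|_{L^2(\Sigma)}\le Cn/H,\qquad\|\nabla e\|_{L^2(\Sigma)}\le Cn/H^2.$$

Applying (3.8) on $z+[-H,H]^2$ gives $|\partial_i^2\tilde a(z)|\le CH\|\nabla^2\tilde a\|_{L^2(z+[-H,H]^2)}$. Together with (3.7) and (3.9), this shows $d(b^*)\le C/H$.

Since the normal derivative of $\tilde a$ vanishes on $\partial\Sigma$,

$$
\int_\Sigma|\nabla b^*|^2=\int_\Sigma\big(|\nabla\tilde a|^2-2e\,\Delta\tilde a+|\nabla e|^2\big)\le\|\nabla a^*\|^2+Cn^2/H^4.
$$

Also $\|\Pi b^*-a^*\|\le Cn/H$, so $G(\Pi b^*)\le G(a^*)+Cn^2/H$ by (2.3). Lemma 3.1 and (3.1) now give

$$S(\hat b)\le S(b^*)\le n^2J(a^*)+Cn^2/H.$$

In combination with (3.6) and $1/H\le2(h^2/\lambda)^{1/3}$, this proves the theorem. □

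For weak penalties, Theorem 3.2 can be complemented by a decomposition into blocks, in the spirit of [3].

**Corollary 3.3.** *Assume (A1) and (A2). For all $\lambda\in[0,1]$ and $\varepsilon\in(0,1)$, a weight with $J(a)\le\min J+\varepsilon$ can be computed in time $\exp(C\varepsilon^{-9})$ times a polynomial in the input size.*

*Proof.* By Theorem 3.2 we may assume $\Lambda\le C\varepsilon^{-3}$. Cut $\Omega$ into $\lceil n/\ell\rceil^2$ rectangles $Q$ with sides of at most $\ell$ pixels. Define $\tilde J$ from $J$ by replacing $G(a)$ with $\sum_QG_Q(a1_Q)$ and deleting all differences between distinct rectangles. If $n\le\ell$, then $\tilde J=J$.

Otherwise, take $\chi=\min(1,\ell^{-1/2}\operatorname{dist}(\cdot,\Omega\setminus Q))$, for which $\|\nabla\chi\|\le C\ell^{1/4}$. Apply (2.2) to the pixels of $Q$ at distance more than $\sqrt\ell+r$ from $\Omega\setminus Q$. Each of the remaining $O(\ell^{3/2})$ pixels contributes at most $C$ to $|G_Q(a)-G_Q(a1_Q)|$, by (A2) and Lemma 2.1. Hence $|J-\tilde J|\le C(\ell^{-1/2}+\Lambda/\ell)$ on $\mathcal A_{\rm ad}$.

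Rounding a weight to $\mathcal L_{1/\ell}$ changes $J$ by at most $C(1+\Lambda)/\ell$. It therefore suffices to take $\ell=\lceil C\varepsilon^{-4}\rceil$ and to minimize $\tilde J$ over $\mathcal L_{1/\ell}^\Omega$. This can be done on each rectangle separately, by trying at most $(C\ell)^{\ell^2}$ weights. □

## 4. Optimality of the exponent

We now show that the order $h^{2/3}$ cannot be improved under (A1) and (A2) unless P = NP. Interactions slightly below the scale $H$ of section 3 already suffice to encode vertex cover.

**Theorem 4.1.** *Fix $\varepsilon>0$. Let $K=I$, $\lambda=1$ and $[\underline a,\overline a]=[1,2]$, and let $\varphi_x$ be given by (1.2). Given $f$ and $u_{\rm true}$ with $\|f\|_\infty\le50$ and $\|f-u_{\rm true}\|_\infty\le10$, it is NP-hard to find $a\in\mathcal A_{\rm ad}$ with $J(a)\le\min J+h^{2/3+\varepsilon}$.*

*Proof.* All constants $C$ in this proof are absolute.

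*Step 1: A continuous form of vertex cover.* Let a graph with vertices $1,\dots,k$ and edge set $E$ be given. Computing the size $\tau$ of a smallest vertex cover is NP-hard [14]. For $\zeta\in[0,\infty)^k$ put

$$
\Phi(\zeta)=\sum_{ij\in E}(1-\zeta_i-\zeta_j)_+-\sum_{i}(1-2\zeta_i)_+ .
$$

At the indicator vector of a smallest cover, $\Phi=\tau-k$. This is the minimum of $\Phi$. Indeed, for $s$ uniform in $(0,\frac12)$, the set $\{i:\zeta_i>s\}$ has expected size $k-\sum_i(1-2\zeta_i)_+$. It misses the edge $ij$ with probability at most $(1-\zeta_i-\zeta_j)_+$. Adding an endpoint of each missed edge produces a cover, so $\tau\le k+\Phi(\zeta)$.

With $g=k+|E|$ we write

$$
\Phi(\zeta)=\sum_{\nu=1}^gc_\nu\Big(\sum_{i\in I_\nu}\big(\tfrac12-\zeta_i\big)\Big)_+ ,
$$

where $I_\nu$ is an edge and $c_\nu=1$, or $I_\nu$ is a single vertex and $c_\nu=-2$.

*Step 2: The instance.* For a sufficiently large absolute integer $C_3$, set

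$$
P=C_3g^2k,\quad N=P^{\max(3,\lceil1/\varepsilon\rceil)},\quad n=N^3,\quad W=N^2,\quad\eta=\frac1{P^2W},\quad a^\circ=1+\frac\eta2.
$$

Starting from the bottom of the image, form $\lfloor(n-1)/(5g)\rfloor$ *layers*, each consisting of $g$ *bands* of five rows. Between $1$ and $5g$ rows remain at the top. Starting from the left, cut from each layer $\lfloor n/(kW+2)\rfloor$ *tiles* of $kW+2$ columns. The total number $T$ of tiles satisfies $T\ge n^2/(CgkW)$.

Number the columns of a tile by $j=0,\dots,kW+1$. The columns with $(i-1)W<j\le iW$ form *block* $i$. In the $\nu$-th band, a column is *active* if its block belongs to $I_\nu$. For this band and a vector $t=(t_j)$, define

$$
q_j(t)=-2t_j1_{\{j\text{ active}\}}-t_01_{\{j=1\}}-t_{kW}1_{\{j=kW\}},\qquad1\le j\le kW.
$$

Number the rows of each band from bottom to top, and define $f$ as follows.

- On the fifth row, across the whole image, $f=50$.
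- On the fourth row within a tile, $f=-30$ in the active columns and $f=30$ in the others.
- On the third row within a tile, $f=-30$ for $j\in\{0,kW+1\}$, and $f=-q_j(a^\circ,\dots,a^\circ)$ otherwise.
- Within a tile, the first and second rows carry the negatives of the fourth and third rows, respectively.
- Everywhere else, $f=0$.

In each band of a tile, the pixels of the second and third rows with $1\le j\le kW$ form a *strip*. On it, $|f|\le5$.

Let $c\in\mathbb R^\Omega$ equal $c_\nu$ on the upper row of each strip in a $\nu$-th band, $5a^\circ/2$ on all fifth rows, and zero elsewhere. Set

$$u_{\rm true}=u(a^\circ)-c/2.$$

By (2.1), $\|u(a)-f\|_\infty\le8$ for all admissible $a$, so $\|f-u_{\rm true}\|_\infty\le10$. The instance can be computed in time polynomial in $k$. With $t=a-a^\circ$ we have

$$
G(a)-G(a^\circ)=(c,u(a)-u(a^\circ))+a^\circ\sum_xt(x)+R(a),\tag{4.1}
$$

where $R(a)=\|u(a)-u(a^\circ)\|^2+\frac12\|t\|^2$. By Lemma 2.1, $0\le R(a)\le C\|t\|^2$.

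*Step 3: The response of a strip.* Call $a\in\mathcal A_{\rm ad}$ *layered* if it is vertically constant within each layer. For such $a$, write $a_j$ and $t_j$ for the values in column $j$ of a given tile.

If $f$ differs by more than $16$ at two neighboring pixels, the corresponding component of $\mathbf s$ in (2.1) is the sign of this difference. This applies to all edges leaving a strip or a fifth row. Consequently, the restriction of $u(a)$ to a strip is the unique minimizer of a strictly convex problem on that strip, in which the outer edges enter linearly. That problem is invariant under exchanging the two rows and changing the sign. Thus the lower row carries the negatives of the values $u_j$ in the upper row.

By (2.1), the $u_j$ are characterized by

$$
u_j=q_j(t)+\mu_j+p_j-p_{j-1},\qquad p_0=p_{kW}=0,\qquad p_j\in a_j\operatorname{Sign}(u_{j+1}-u_j)\quad(0<j<kW).\tag{4.2}
$$

Here $\operatorname{Sign}=\partial|\cdot|$, and $\mu_j\in[0,2a_j]$ accounts for the edge between the two rows, with $\mu_j=0$ if $u_j>0$ and $\mu_j=2a_j$ if $u_j<0$.

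Since $t_j\le a_j-1\le1$, we have $q_j(t)\ge-2a_j$. Summing (4.2) over $\{j:u_j<0\}$ shows that this set is empty, because the terms $p_j-p_{j-1}$ have a nonnegative sum over it. Over $\{j:u_j>0\}$ they have a nonpositive sum. Hence $U=\sum_ju_j$ satisfies

$$
0\le U\le\sum_j(q_j(t))_+.\tag{4.3}
$$

Moreover,

$$
U=\Big(\sum_jq_j(t)\Big)_+\qquad\text{if}\quad\sum_j|q_j(t)|\le\tfrac12.\tag{4.4}
$$

Indeed, if $\bar q$ is the mean of the $q_j(t)$, then (4.2) is solved by $u_j=\bar q_+$, $\mu_j=(-\bar q)_+$ and $p_j=\sum_{i\le j}(\bar q-q_i(t))$. In particular, $u(a^\circ)$ vanishes on all strips.

Summing (2.1) over a fifth row shows that the sum of $u(a)-u(a^\circ)$ over this row is $-2$ times the sum of $t$ over it. By the choice of $c$, the fifth rows therefore cancel the term $a^\circ\sum t$ in (4.1) on all layers. Write $U_\nu$ for the value of $U$ in the $\nu$-th band of a tile. For layered $a$ we arrive at

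$$
G(a)-G(a^\circ)=\sum_{\rm tiles}\sum_\nu c_\nu U_\nu+R(a)+O(gn).\tag{4.5}
$$

Suppose that $|t_j|\le3k/(PW)$ throughout a tile. Then $\sum_j|q_j(t)|\le18k/P\le\frac12$, so (4.4) applies. Let $\zeta_i\ge0$ be the mean of $(a-1)/\eta$ over block $i$. The sum of $t_j$ over this block is $P^{-2}(\zeta_i-\frac12)$. As $W\ge P^2$, we find

$$
\sum_\nu c_\nu U_\nu=2P^{-2}\Phi(\zeta)+O(gkP^{-3}).\tag{4.6}
$$

*Step 4: A lower bound for $\min J$.* A minimizer $a^*$ satisfies $\|\nabla a^*\|\le C$, by comparison with $a^\circ$ and (2.3). Averaging it vertically within each layer gives a layered weight $a$ with $\|a-a^*\|\le Cg$. This changes $G$ by at most $Cgn$ and does not increase the sum of squared horizontal differences.

Fix a tile and let $o=\max_jt_j-\min_jt_j$. Since $n^2=W^3$ and $g\ge k$, the horizontal differences in the tile contribute at least

$$\frac{n^2}2\cdot\frac{5g\,o^2}{kW+1}\ge W^2o^2$$

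to $n^2J$. We claim that

$$
W^2o^2+\sum_\nu c_\nu U_\nu\ge2P^{-2}(\tau-k)-CgkP^{-3}.\tag{4.7}
$$

The right side is nonpositive. There are three cases.

- If $\min_jt_j\ge0$, then all $U_\nu$ vanish by (4.3).
- If $o\ge2k/(PW)$, we use $t\ge-\eta/2$ and (4.3). They give $U_\nu\le2W\eta=2P^{-2}$ for each of the $k$ vertex bands. The left side of (4.7) is then at least $(4k^2-4k)P^{-2}\ge0$.
- Otherwise, $|t_j|\le\eta/2+o\le3k/(PW)$, and (4.7) follows from (4.6) and Step 1.

Summing over the tiles and using (4.5), we obtain

$$
n^2(\min J-J(a^\circ))\ge2TP^{-2}(\tau-k)-C(TgkP^{-3}+gn).\tag{4.8}
$$

*Step 5: An upper bound, and conclusion.* Fix a smallest cover, and take $a=1+\eta\psi$ with $\psi$ depending only on the column. On the blocks belonging to the cover, let $\psi$ be the minimum of $1$ and $P/W$ times the distance to the nearest column outside the block. Elsewhere let $\psi=0$.

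Then $|t|\le\eta/2$, and $\zeta$ is within $2/P$ of the indicator vector of the cover in each coordinate. Hence $\Phi(\zeta)\le\tau-k+Cg/P$. Furthermore,

$$
n^2\|\nabla a\|^2\le CW^3\,Tgk\,\eta^2P/W=CTgkP^{-3},\qquad R(a)\le Cn^2\eta^2\le CTgkP^{-3}.
$$

By (4.5) and (4.6), the reverse of (4.8) holds with the sign of the error term changed.

Recall that $T\ge N^4/(Cgk)$. If $J(a)\le\min J+h^{2/3+\varepsilon}$, it follows that

$$
\Big|\frac{n^2P^2}{2T}\big(J(a)-J(a^\circ)\big)-(\tau-k)\Big|\le C\Big(\frac{gk}P+\frac{g^2kP^2}N+\frac{gkP^2}{N^{3\varepsilon}}\Big)\le\frac{3C}{C_3}<\frac12 .
$$

Since $J$ can be evaluated exactly in polynomial time, such a weight reveals $\tau$. □

**Remark 4.1.** Theorem 4.1 also shows that, unless P = NP, the factor $\exp(C\varepsilon^{-9})$ in Corollary 3.3 cannot be replaced by a polynomial in $1/\varepsilon$. The reduction uses the freedom to choose $u_{\rm true}$. We do not prove hardness for the particular objective (1.1), or for randomly drawn noise.

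## 5. Selection without ground truth

Let $f=Ku_{\rm true}+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma>0$ is known. Denote by $J_{\rm true}$ the objective of $(\mathbb P)$ for (1.2). Its minimizer is the best weight for the given noise realization, chosen with knowledge of the clean image.

Algorithm 1 accesses $J_{\rm true}$ only through its tables, and by (3.5) it tolerates errors of order $H$. This is the size of the statistical fluctuations on $H^2$ pixels. We can therefore fill the tables with a local version of Stein's risk estimate [20].

For a weight $a$, call the connected components of the graph of edges with positive weight and equal values of $u(a)$ the *flat zones*. Let $X$ be the matrix whose columns are their indicator vectors, and put

$$
v(a)=u(a)-K^{-1}f,\qquad\theta_x(a)=\big(X(X^\top BX)^{-1}X^\top\big)_{xx},\qquad\tilde\varphi_x(a)=v(a)(x)^2+2\sigma^2\theta_x(a).\tag{5.1}
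$$

For $K=I$, $\theta_x$ is the reciprocal of the size of the flat zone containing $x$. The sum of $\tilde\varphi_x$ over a cell is then the local squared residual, which also underlies the variance corridor, plus $2\sigma^2$ times a local count of flat zones.

We need an exponential version of Stein's identity. It rests on the Gaussian change of variables formula; compare [24].

**Lemma 5.1.** *Let $Y:\mathbb R^\Omega\to\mathbb R^\Omega$ be Lipschitz with constant $\gamma$. Assume $\|Y\|^2+\|Y'\|_F^2\le\Gamma$ almost everywhere, where $\|\cdot\|_F$ is the Frobenius norm. Then*

$$
\mathbb E\exp\big(t[\operatorname{tr}Y'(\xi)-(\xi,Y(\xi))]\big)\le e^{t^2\Gamma}\qquad\text{for }|t|\le1/(2\gamma).
$$

*Proof.* The map $\xi\mapsto\xi+tY(\xi)$ is a bi-Lipschitz bijection. Substituting it in the Gaussian integral gives

$$\mathbb E\big[\exp(-t(\xi,Y)-\tfrac12t^2\|Y\|^2)\det(I+tY')\big]=1.$$

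For $\|A\|\le\frac12$, the series of the logarithm and $|\operatorname{tr}A^j|\le2^{2-j}\|A\|_F^2$, $j\ge2$, show that $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Apply this with $A=tY'$. □

**Theorem 5.2.** *Assume (A1), $0<\lambda\le1$ and $n\ge3$. There is a rule that computes $\hat a\in\mathcal A_{\rm ad}$ from $f$ and $\sigma$, using $O(n^4)$ lower-level solves and one submodular minimization, with the following property. For every $u_{\rm true}\in\mathbb R^\Omega$, with probability at least $1-1/n$,*

$$
J_{\rm true}(\hat a)\le\min_{\mathcal A_{\rm ad}}J_{\rm true}+C\Big(\frac{h^2\log^2n}\lambda\Big)^{1/3}.
$$

*The constant $C$ depends only on $r,M,\overline a,\sigma$.*

*Proof.* *Step 1: The rule.* Put $\beta=\sqrt{\log n}\ge1$. With probability at least $1-1/(2n)$,

$$\|\xi\|\le Cn,\qquad\|K^{-1}\xi\|_\infty\le C\beta.\tag{5.2}$$

Note that $u(a)-u_{\rm true}=v(a)+\sigma K^{-1}\xi$, and that $v(a)$ is bounded by Lemma 2.1.

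If $\lambda n^2<(8r)^3\beta^4$, return a constant weight. On the event (5.2) its objective value is at most $C$, which proves the claim in this case.

Otherwise, run Algorithm 1 for $J_{\rm true}/\beta$, whose penalty parameter is $\lambda/\beta$. In the tables, replace $\varphi_x(u(a))$ by $\tilde\varphi_x(a)$. In this case $H\ge4r\beta$. On the event (5.2), the functions $\varphi_x/\beta$ satisfy (A2) with $L\le C$. It remains to verify (3.5).

*Step 2: One table entry.* Fix a cell $Q$ and a trial weight $a=a_Q[b]$. This weight does not depend on $\xi$. Define $Y(\xi)=K^{-\top}1_Qv(a)$, where $1_Q$ acts as a diagonal matrix.

The map $f\mapsto Ku(a)$ is a proximal map and hence nonexpansive. Therefore $Y$ is Lipschitz with constant $2\sigma M^2$. Its derivative has rank at most $|Q|$, so $\|Y\|^2+\|Y'\|_F^2\le CH^2$.

Next we compute $\operatorname{tr}Y'$, as in [22]. Fix the signs in $\{-1,0,1\}$ of the differences of $u(a)$ on the edges with positive weight. By (2.1), the data $f$ producing these signs form a convex set. On this set $u(a)$ lies in the range of a fixed matrix $X$. Multiplying (2.1) by $X^\top$ shows that $u(a)-X(X^\top BX)^{-1}X^\top K^\top f$ is constant there. There are finitely many such sets, and their boundaries have measure zero. Hence, almost surely,

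$$\operatorname{tr}Y'=\sigma\sum_{x\in Q}\big(\theta_x(a)-(B^{-1})_{xx}\big).$$

Expanding the square in (1.2), we obtain

$$
\sum_{x\in Q}\big(\tilde\varphi_x(a)-\varphi_x(u(a))\big)=2\sigma\big[\operatorname{tr}Y'-(\xi,Y)\big]+\sigma^2\sum_{x\in Q}\big(2(B^{-1})_{xx}-(K^{-1}\xi)(x)^2\big).
$$

The last sum does not depend on $b$.

*Step 3: All entries.* Apply Lemma 5.1 with $t=\pm\beta/(4\sigma M^2H)$, which is allowed because $H\ge\beta$. By Markov's inequality, for every $s>0$,

$$\mathbb P\big(|\operatorname{tr}Y'-(\xi,Y)|>s\beta H\big)\le2\,n^{\,C-s/(4\sigma M^2)}.$$

There are at most $Cn^4$ table entries. For a large enough constant $s$, all of them satisfy $|\operatorname{tr}Y'-(\xi,Y)|\le s\beta H$ with probability at least $1-1/(2n)$.

After division by $\beta$, this is (3.5). On the intersection with the event (5.2), Theorem 3.2 bounds the gap for $J_{\rm true}$ by $C\beta(h^2\beta/\lambda)^{1/3}$. This is the assertion. □

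**Remark 5.1.** For $K=I$, (2.1) gives $\min J_{\rm true}\ge h^2\sum_x(\sigma|\xi(x)|-4\overline a)_+^2$. The right side converges in probability to a positive constant. Hence $J_{\rm true}(\hat a)/\min J_{\rm true}\to1$ in probability, uniformly over all clean images, whenever $\lambda n^2/\log^2n\to\infty$.

## 6. Conclusion

For banded, uniformly invertible forward operators and local Lipschitz objectives, the $H^1$-penalty makes the bilevel problem $(\mathbb P)$ nearly submodular. At fixed $\lambda>0$, its global minimum can be reached in polynomial time up to $O(h^{2/3})$, without smoothing and without an initial guess. Unless P = NP, no better exponent is possible for this class. Under Gaussian noise of known variance, knowing the clean image improves the attainable supervised objective by at most $O((h\log n)^{2/3})$, with high probability.

The constants have not been optimized, and Algorithm 1 has not been tested numerically. It remains open whether the lower bound holds for the variance corridor itself, whether random noise permits a better exponent, and whether subsampled Fourier or wavelet data can be treated.

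## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556, 2018.

[2] F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 175:419–459, 2019.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41:153–180, 1994.

[4] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49:1864–1903, 2021.

[5] H. Brézis and G. Stampacchia. Sur la régularité de la solution d'inéquations elliptiques. *Bull. Soc. Math. France*, 96:153–180, 1968.

[6] C. V. Chung, J. C. De los Reyes, and C.-B. Schönlieb. Learning optimal spatially-dependent regularization parameters in total variation image restoration. arXiv:1603.09155, 2016.

[7] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems.* North-Holland, 1978.

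[8] J. C. De los Reyes and D. Villacís. Optimality conditions for bilevel imaging learning problems with total variation regularization. arXiv:2107.08100, 2021.

[9] C.-A. Deledalle, S. Vaiter, J. Fadili, and G. Peyré. Stein Unbiased GrAdient estimator of the Risk (SUGAR) for multiple parameter selection. *SIAM J. Imaging Sci.*, 7:2448–2487, 2014.

[10] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

[11] M. Hintermüller and C. N. Rautenberg. Optimal selection of the regularization function in a weighted total variation model. Part I: Modelling and theory. *J. Math. Imaging Vision*, 59:498–514, 2017.

[12] M. Hintermüller, C. N. Rautenberg, T. Wu, and A. Langer. Optimal selection of the regularization function in a generalized total variation model. Part II: Algorithm, its analysis and numerical tests. WIAS Preprint 2236, 2016.

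[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336, 2003.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20:223–228, 1980.

[16] K. Kunisch and T. Pock. A bilevel optimization approach for parameter learning in variational models. *SIAM J. Imaging Sci.*, 6:938–983, 2013.

[17] T. Pock, D. Cremers, H. Bischof, and A. Chambolle. Global solutions of variational models with convex regularization. *SIAM J. Imaging Sci.*, 3:1122–1145, 2010.

[18] M. Pragliola, L. Calatroni, and A. Lanza. Whiteness-based bilevel estimation of weighted TV parameter maps for image denoising. arXiv:2503.07814, 2025.

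[19] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80:346–355, 2000.

[20] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151, 1981.

[21] E. Suonperä and T. Valkonen. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143, 2026.

[22] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 40:1198–1232, 2012.

[23] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321, 1978.

[24] A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space.* Springer, 2000.
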